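# Quadratic convergence with finitely many inexact constrained Levenberg–Marquardt subproblems for equations on definable sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Under a local error bound, the constrained Levenberg–Marquardt method converges quadratically to possibly non-isolated solutions of a smooth system of equations. It needs a constrained subproblem in every iteration, solved to ever higher relative accuracy. We show that this can be avoided if the closed feasible set is semialgebraic or, more generally, definable in an o-minimal structure. We give a local method that solves at most $p$ constrained subproblems in its whole run, all with the same regularization parameter and relative accuracy, where $p$ depends only on the set. All other steps are unconstrained Gauss–Newton steps, and the convergence is Q-quadratic. Convexity and strict complementarity are not required. The method uses local equations for the strata of the set. These exist for every closed definable set and are explicit for orthants, complementarity sets and the semidefinite cone. For this cone, accuracy $\varepsilon$ costs a number of unit-cost real operations that is polynomial in the dimensions, the logarithm of a bound on the condition number, and $\log\log(1/\varepsilon)$. Consequently, an integer linear matrix inequality that is either infeasible or has a global error bound with a given constant can be decided with polynomially many such operations.

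**Keywords** Constrained equation · Levenberg–Marquardt method · Error bound · Inexactness · Stratification · Semidefinite feasibility

## 1 Introduction

Let $H:\mathbb R^n\to\mathbb R^m$ have a locally Lipschitz continuous derivative and let $\Omega\subseteq\mathbb R^n$ be closed. We study the problem

$$H(x)=0,\quad x\in\Omega, \tag{1}$$

near a solution at which $\|H\|$ provides an error bound on $\Omega$. The solution need not be isolated.

At a point $s$, the inexact constrained Levenberg–Marquardt method solves

$$\psi(x):=\tfrac12\|H(s)+\nabla H(s)^\top(x-s)\|^2+\tfrac12\alpha\|x-s\|^2+\pi^\top(x-s)\to\min_x\quad\text{s.t.}\quad x\in\Omega, \tag{2}$$

where $\alpha>0$ regularizes and $\pi$ models inexactness. Quadratic convergence under an error bound was proved in [26] for $\Omega=\mathbb R^n$ and in [18] for convex $\Omega$. Behling and Fischer [3] showed that $\alpha=\|H(s)\|^\beta$ and $\|\pi\|=O(\|H(s)\|^{\beta+1})$ with $\beta\in(0,2]$ give the order $\min\{\beta+1,2\}$, and that this level of inexactness is sharp. Thus an optimization problem over $\Omega$ has to be solved in every iteration, with a relative error that tends to zero. The LP-Newton method [11] and Newton-type methods for generalized equations [13,20] also keep the constraints or the set-valued term in every subproblem.

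Two approaches try to avoid this cost. The first replaces (2) by an unconstrained step and a projection. Its quadratic convergence [18] needs an error bound so strong that the constraint is locally redundant. Under weaker error bounds, R-linear convergence is known [4,5]. Methods that accumulate linearizations are superlinear under further regularity conditions [8,23], but they query the nonsmooth part of the problem throughout.

The second approach identifies an active manifold and then applies a smooth method. The standard theory [16,21] rests on nondegeneracy conditions such as strict complementarity. Active constraints can be identified without such conditions [12], but imposing them may destroy the error bound. For example, let $H(u,v)=v-u^2$ and $\Omega=\mathbb R\times\mathbb R_+$. The error bound holds at the origin, yet adding the active constraint $v=0$ leaves the singular equation $u^2=0$.

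This paper shows that, for every closed definable set $\Omega$, the error bound alone allows one to dispense with the constrained subproblems after a bounded number of them. Definable sets [10] include all semialgebraic sets and the exponential and power cones. Given local equations for the strata of $\Omega$, a bound on the condition number and a sufficiently good starting point, we obtain the following.

- Q-quadratic convergence is achieved with at most $p$ subproblems (2) in total, where $p$ depends only on $\Omega$. They use a fixed $\alpha$ and tolerate perturbations proportional to $\|H(s)\|$. This is the endpoint $\beta=0$ excluded in [3].
- For convex $\Omega$, a bounded number of projections can replace these subproblems. For convex composite minimization with quadratic growth and a definable nonsmooth term, a bounded number of proximal gradient steps suffices.
- For the semidefinite cone, the number of subproblems is at most the rank of the limit. The number of unit-cost real operations is polynomial in the dimensions, the logarithm of the condition bound and $\log\log(1/\varepsilon)$, however small the nonzero eigenvalues of the solutions are.

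The method tries the strata of $\Omega$ one after another. It appends the equations of a stratum to $H$ and takes regularized Gauss–Newton steps. The enlarged system may be singular or unsolvable. Nevertheless, every step either reduces the residual quadratically or ends at an almost stationary point of the residual norm. In the latter case, one subproblem of fixed accuracy separates the iterates from the stratum for the rest of the run.

The idea that a solve of fixed accuracy can permanently remove a constraint comes from linear programming; see Tardos [25] and Dadush, Natura and Végh [9]. Their arguments use a condition measure of the whole constraint matrix, which also controls the subsystems. Here only the error bound of (1) itself is available.

Section 2 states the assumptions and constructs the local equations. The method is defined in Sect. 3 and analyzed in Sect. 4. Section 5 treats the semidefinite cone, and Sect. 6 shows that the dependence of the cost on $\varepsilon$ is sharp.

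Vectors carry the Euclidean norm and linear maps the operator norm. The space $\mathbb S^N$ of symmetric matrices is a Euclidean space with the Frobenius norm, and $\|\cdot\|_2$ denotes the spectral norm. We write $\nabla H$ for the transposed Jacobian and $\mathscr B(z,\rho)$ for a closed ball. We use $\operatorname{dist}[x,\emptyset]=\infty$ and $1/0=\infty$.

## 2 A stratification result

Let $X^*$ be the solution set of (1) and fix $x^*\in X^*$.

**Assumption 1** There are $\delta\in(0,\infty]$, $M\ge1$ and $L\ge0$ such that, on $\mathscr B(x^*,\delta)$, we have $\|\nabla H\|\le M$ and $\nabla H$ is Lipschitz continuous with constant $L$.

**Assumption 2** There is $w\in(0,1]$ with
$$w\operatorname{dist}[x,X^*]\le\|H(x)\|\quad\text{for all }x\in\Omega\cap\mathscr B(x^*,\delta).$$

These are the assumptions on $H$ made in [3]. We call $\kappa:=M/w$ the condition number. The next assumption concerns only $\Omega$. For sets $S_0,\dots,S_p$ we put $S_{<j}:=S_0\cup\dots\cup S_{j-1}$, with $S_{<0}=\emptyset$.

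**Assumption 3** There are $\omega\ge1$ and sets $S_0,\dots,S_p$ with union $\Omega$ that have the following property. Whenever $j\in\{0,\dots,p\}$, $x\in\Omega$ and $\rho>0$ satisfy $\operatorname{dist}[x,S_{<j}]\ge\omega\rho$, there is a differentiable map $F$ from $\mathscr B(x,\rho)$ to a Euclidean space such that

- (F1) $F$ vanishes on $S_j\cap\mathscr B(x,\rho)$;
- (F2) $\operatorname{dist}[y,\Omega]\le\|F(y)\|$ for all $y\in\mathscr B(x,\rho)$;
- (F3) $\|\nabla F\|\le\omega$, and $\nabla F$ is Lipschitz continuous with constant $\omega/\rho$.

We call $F$ a *local equation* for $(j,x,\rho)$. Its target space may be $\{0\}$. Passing from $\Omega$ to $\mathbb R^k\times\Omega$ changes neither $p$ nor $\omega$.

**Lemma 1** *Every nonempty closed set that is definable in an o-minimal structure on the real field satisfies Assumption 3.*

*Proof* We use the $\Lambda_2$-regular stratification theorem of Kurdyka and Pawłucki [19]. It partitions $\Omega$ into finitely many strata $S_0,\dots,S_p$, which we order by nondecreasing dimension, with $\operatorname{cl}S_j\setminus S_j\subseteq S_{<j}$. Moreover, there is $c\ge1$ such that each $S_j$ has a representation
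$$AS_j=\{(a,\varphi(a))\mid a\in D\}.$$
Here $A$ is an invertible linear map with $\|A\|,\|A^{-1}\|\le c$, the set $D\subseteq\mathbb R^k$ is open, and $\varphi:D\to\mathbb R^{n-k}$ is a $C^2$ map with
$$\|\varphi'(a)\|\le c,\qquad\|\varphi''(a)\|\le c/\operatorname{dist}[a,\mathbb R^k\setminus D].$$

Set $\omega:=8c^3$ and let $(j,x,\rho)$ be as in Assumption 3. If $S_j$ misses $\mathscr B(x,\rho)$, the constant function $F\equiv\rho$ is a local equation.

Otherwise take $z\in S_j\cap\mathscr B(x,\rho)$, write $Az=(\bar a,\varphi(\bar a))$ and put $R:=\operatorname{dist}[\bar a,\mathbb R^k\setminus D]$. Suppose that $R$ is finite. Then $\varphi$ is $c$-Lipschitz on the half-open segment from $\bar a$ to a nearest point outside $D$. Its limit at the endpoint yields $z'\in\operatorname{cl}S_j\setminus S_j$ with $\|z'-z\|\le2c^2R$. Hence $2c^2R\ge(\omega-1)\rho$. Whether or not $R$ is finite, we get $R\ge3c\rho$.

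For $y\in\mathscr B(x,\rho)$ write $Ay=(a(y),b(y))$. Since $\|a(y)-\bar a\|\le2c\rho$, the point $a(y)$ has distance at least $c\rho$ from $\mathbb R^k\setminus D$. Define
$$F(y):=c\,\big(b(y)-\varphi(a(y))\big).$$
Property (F1) is clear, and (F2) follows from $A^{-1}(a(y),\varphi(a(y)))\in\Omega$. Finally, $\|F'\|\le2c^3$ and $\|F''\|\le c^3/\rho$, which gives (F3). □

In the following cases the constants are small and the local equations are explicit. Part (a) covers orthants and complementarity sets $\{(u,v)\ge0\mid u^\top v=0\}$.

**Lemma 2**

(a) *Let $\Omega$ be nonempty and closed, and let membership in $\Omega$ depend only on the vector of signs of the coordinates. Then Assumption 3 holds with $p=n$ and $\omega=2\sqrt n$.*

(b) *For the positive semidefinite cone $\mathbb S^N_+$, Assumption 3 holds with $p=N$, $\omega=32N^3$ and $S_j$ the set of its matrices of rank $j$. A local equation can be set up, evaluated and differentiated with polynomially many operations in $N$.*

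*Proof* In both parts the identity is a local equation for $j=0$. So let $j\ge1$.

(a) Let $S_j$ consist of the points of $\Omega$ with exactly $j$ nonzero coordinates. By closedness, setting coordinates of a point of $\Omega$ to zero gives a point of $\Omega$. Hence the $j$ coordinates of $x$ of largest modulus have modulus at least $\omega\rho/\sqrt n=2\rho$. They keep their signs on $\mathscr B(x,\rho)$. The vector $F(y)$ of the other $n-j$ coordinates of $y$ therefore satisfies (F1)–(F3).

(b) Let $X\succeq0$ satisfy $\operatorname{dist}[X,S_{<j}]\ge\omega\rho$. Its $j$th largest eigenvalue obeys $\lambda_j\ge\omega\rho/\sqrt N$. Apply the strong rank-revealing QR factorization of Gu and Eisenstat [15], with parameter $\sqrt2$, to a Cholesky factor of $X$. With polynomially many operations it finds a symmetric permutation after which the leading $j\times j$ block satisfies
$$\lambda_{\min}(X_{11})\ge\frac{\lambda_j}{1+2j(N-j)}$$
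and all entries of $X_{11}^{-1}X_{12}$ have modulus at most $\sqrt2$. Thus $X_{11}\succeq2\rho I$ and $\|X_{11}^{-1}X_{12}\|_2\le N$.

For $Y\in\mathscr B(X,\rho)$ we have $Y_{11}\succeq\rho I$. Put
$$W(Y):=Y_{11}^{-1}Y_{12},\qquad Z(Y):=\begin{pmatrix}-W(Y)\\ I\end{pmatrix},\qquad F(Y):=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}.$$
The Schur complement satisfies $\operatorname{rank}Y=j+\operatorname{rank}F(Y)$ and $Y-\operatorname{diag}(0,F(Y))\succeq0$. This gives (F1) and (F2).

With $E:=Y-X$ we have $W(Y)-W(X)=Y_{11}^{-1}(E_{12}-E_{11}W(X))$. Hence $\|W(Y)\|_2\le2N+1$ and $\|Z(Y)\|_2\le4N$. The derivatives in a direction $G\in\mathbb S^N$ are
$$F'(Y)G=Z^\top GZ,\qquad W'(Y)G=Y_{11}^{-1}(G_{11}\ \ G_{12})Z.$$
So $\|F'\|\le16N^2$, the map $Z$ is Lipschitz continuous with constant $4N/\rho$, and $F'$ is Lipschitz continuous with constant $32N^2/\rho$. □

## 3 Subproblems and method

The method has a single parameter $\mu$, for which we require

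$$\mu\ge\max\{32,\ n,\ \omega+5\kappa^2\}. \tag{3}$$

We set $\gamma:=\mu^{-3}$. No attempt is made to optimize the powers of $\mu$ below.

The unconstrained steps are regularized by stopping the conjugate gradient method [17] early. Given a vector $r_0$ and a matrix $J$ with $n$ columns, apply this method to $\frac12\|r_0+Jd\|^2\to\min$, starting from $d_0=0$. With $r_k:=r_0+Jd_k$, stop at the first index for which

$$\|J^\top r_k\|\le\gamma\|r_k\|. \tag{4}$$

This is one of the stopping rules of Paige and Saunders [22]. It bounds the step independently of the singular values of $J$.

**Lemma 3** *Rule (4) is met at some $k\le n$. At the first such index, $\|r_k\|\le\|r_0\|$ and $\|d_k\|\le2\sqrt n\,\gamma^{-1}\|r_0\|$.*

*Proof* Put $g_i:=J^\top r_i$. As long as these gradients are nonzero, they are mutually orthogonal. Hence $k\le n$. For $i<k$ the standard identities of the method read
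$$d_{i+1}-d_i=-a_i\|g_i\|^2\sum_{l\le i}\frac{g_l}{\|g_l\|^2},\qquad\|r_i\|^2-\|r_{i+1}\|^2=a_i\|g_i\|^2,$$
where $a_i>0$ is the step length. For $l\le i<k$ we have $\|g_l\|>\gamma\|r_l\|\ge\gamma\|r_i\|>0$. By orthogonality,
$$\|d_{i+1}-d_i\|\le\big(\|r_i\|^2-\|r_{i+1}\|^2\big)\frac{\sqrt n}{\gamma\|r_i\|}\le\frac{2\sqrt n}{\gamma}\big(\|r_i\|-\|r_{i+1}\|\big).$$
Summation over $i$ completes the proof. □

For a differentiable map $\Phi$, let $d(y)$ be the output of this procedure for $r_0=\Phi(y)$ and $J=\nabla\Phi(y)^\top$. We call $y\mapsto y+d(y)$ a *Gauss–Newton step*. We say that $\Phi$ *stalls* at $y$ if

$$\|\nabla\Phi(y)\Phi(y)\|\le2\gamma\|\Phi(y)\|. \tag{5}$$

Now let $s\in\mathbb R^n$ and $\tau>0$ be given. A *constrained step* for $(s,\tau)$ is any point $x^+$ with

$$x^+\in\Omega,\qquad\|x^+-s\|\le\mu\tau,\qquad\operatorname{dist}[x^+,X^*]\le\mu^{-20}\tau. \tag{6}$$

It only has to improve an error estimate $\tau$ by a fixed factor.

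**Lemma 4** *Let Assumptions 1 and 2 and (3) hold, and suppose that*

$$\operatorname{dist}[s,X^*]\le\tau,\qquad\mathscr B(s,\mu\tau)\subseteq\mathscr B(x^*,\delta/2),\qquad L\tau\le\mu^{-22}. \tag{7}$$

(a) *In (2) let $\alpha=\mu^{-44}$ and $\|\pi\|\le\alpha\tau/8$. Then every $x^+\in\Omega$ with $\psi(x^+)\le\min_\Omega\psi+\alpha\tau^2/8$ is a constrained step and lies in $\mathscr B(s,2\tau)$.*

(b) *If $\Omega$ is convex, the projected gradient method finds a constrained step with at most $2+80\kappa^2\ln\mu$ projections onto $\Omega$.*

*Proof* Here and later we use that a nearest point of $X^*$ or $\Omega$ to a point of $\mathscr B(x^*,\delta/2)$ lies in $\mathscr B(x^*,\delta)$.

(a) As in [3], we compare with a solution $\hat s$ nearest to $s$. Taylor's formula and (7) give
$$2\psi(\hat s)\le(L\tau^2/2)^2+\alpha\tau^2+2\|\pi\|\tau\le\tfrac32\alpha\tau^2.$$
Let $h:=\|x^+-s\|$ and $e:=\|H(s)+\nabla H(s)^\top(x^+-s)\|$. Then
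$$e^2+\alpha h^2-\tfrac14\alpha\tau h\le2\psi(x^+)\le\tfrac74\alpha\tau^2.$$
Hence $e^2+\alpha(h-\tau/8)^2\le2\alpha\tau^2$. It follows that $h\le2\tau$ and $\|H(x^+)\|\le e+2L\tau^2\le4\mu^{-22}\tau$. Assumption 2 and (3) yield (6).

(b) Let $P$ be the projection onto $\Omega$, and set
$$z_0:=P(s),\qquad z_{k+1}:=P\big(z_k-M^{-2}\nabla H(z_k)H(z_k)\big),\qquad D_k:=\operatorname{dist}[z_k,X^*].$$
Then $\|z_0-s\|\le\tau$ and $D_0\le\tau$. Suppose that $z_k\in\mathscr B(s,\mu\tau)$ and $D_k\le\tau$, and let $\hat z$ be a nearest solution. Since $LD_k^2/2\le wD_k/4\le\|H(z_k)\|/4$, Taylor's formula gives
$$(z_k-\hat z)^\top\nabla H(z_k)H(z_k)\ge\tfrac34\|H(z_k)\|^2.$$
As $P$ is nonexpansive, $D_{k+1}^2\le D_k^2-\|H(z_k)\|^2/(2M^2)$. Consequently,
$$D_{k+1}\le\big(1-\tfrac1{4\kappa^2}\big)D_k,\qquad\|z_{k+1}-z_k\|\le\|H(z_k)\|/M\le D_k.$$
By induction, all iterates are within $(1+4\kappa^2)\tau\le\mu\tau$ of $s$. Moreover, $D_k\le\mu^{-20}\tau$ once $k\ge80\kappa^2\ln\mu$. □

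Since $\|H(s)\|\le M\tau$, part (a) admits every $\pi$ with $\|\pi\|\le\frac{\alpha}{8M}\|H(s)\|$.

**Method** Given $x^0\in\Omega\setminus X^*$, set $t_0:=\mu\|H(x^0)\|$. Round $j=0,1,\dots$ consists of three steps.

1. Set $\rho_j:=\mu^{16}t_j$, take a local equation $F_j$ for $(j,x^j,\rho_j)$, and put $\Phi_j:=(H,F_j)$. If $\|\Phi_j(x^j)\|>2\mu^2t_j$, set $s:=x^j$ and $\tau:=t_j$, and go to Step 3.
2. Set $y:=x^j$. While $\Phi_j$ does not stall at $y$, replace $y$ by the Gauss–Newton step for $\Phi_j$. If the loop ends with $\Phi_j(y)=0$, stop. Otherwise set $s:=y$ and $\tau:=\mu\|\Phi_j(y)\|$.
3. Let $x^{j+1}$ be a constrained step for $(s,\tau)$, and set $t_{j+1}:=\mu^{-20}\tau$.

## 4 Local convergence

For Lemmas 5 and 6, let Assumptions 1–3 and (3) hold, and let

$$x^0\in\Omega\cap\mathscr B(x^*,\delta/4),\qquad0<\|H(x^0)\|\le\mu^{-27}\min\{\delta,1/L\}. \tag{8}$$

We will show that every round starts with

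$$\begin{gathered}x^j\in\Omega,\qquad\operatorname{dist}[x^j,X^*]\le t_j,\qquad0<t_j\le t_0,\\ \mathscr B(x^j,\rho_j)\subseteq\mathscr B(x^0,\rho_0),\qquad\operatorname{dist}[x^j,S_{<j}]\ge\omega\rho_j.\end{gathered} \tag{9}$$

For $j=0$ this follows from Assumption 2. Note also that (8) implies $\mathscr B(x^0,\rho_0)\subseteq\mathscr B(x^*,\delta/2)$ and $L\rho_0\le1$.

Consider a round in which (9) holds. Since $x^j\in\Omega\setminus S_{<j}$, we have $j\le p$, and $F_j$ exists. We drop the index $j$ from $\Phi_j,F_j,t_j,\rho_j$. For $y,y'\in\mathscr B(x^j,\rho)$, property (F3) and (3) give

$$\|\nabla\Phi(y)\|\le\mu,\qquad\|\nabla\Phi(y)-\nabla\Phi(y')\|\le\frac\mu\rho\|y-y'\|. \tag{10}$$

Applying Assumption 2 at a point of $\Omega$ nearest to $y$ and using (F2), we obtain

$$\operatorname{dist}[y,X^*]\le\|F(y)\|+\frac{\|H(y)\|+M\|F(y)\|}{w}\le\mu\|\Phi(y)\|. \tag{11}$$

This bounds the distance to $X^*$. It gives no bound on the distance to the zero set of $\Phi$, which may be empty. The next lemma does not need one.

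**Lemma 5** *Let (9) hold, let $y\in\mathscr B(x^j,\rho/2)$, and let $\sigma:=\|\Phi(y)\|\le2\mu^2t$. Put $y^+:=y+d(y)$ and $\sigma^+:=\|\Phi(y^+)\|$. Then $\|d(y)\|\le\mu^4\sigma/2$ and $\sigma^+\le2\sigma$. Moreover, $\Phi$ stalls at $y^+$ or*

$$\sigma^+\le\frac{\sigma^2}{2\mu^3t}\le\frac\sigma\mu. \tag{12}$$

*Proof* The bound on $d:=d(y)$ follows from Lemma 3 and $2\sqrt n\le\mu/2$. In particular, $\|d\|\le\mu^6t$ and $y^+\in\mathscr B(x^j,\rho)$. Write $\Phi(y^+)=r+e$ with $r:=\Phi(y)+\nabla\Phi(y)^\top d$. By (10),
$$\|e\|\le\frac{\mu}{2\rho}\|d\|^2\le\frac{\sigma^2}{8\mu^7t}\le\sigma,\qquad\|\nabla\Phi(y^+)-\nabla\Phi(y)\|\le\mu^{-9}\le\frac\gamma2.$$
Since $\|r\|\le\sigma$, we get $\sigma^+\le2\sigma$. Rule (4) and $\|r\|\le\sigma^++\|e\|$ give
$$\|\nabla\Phi(y^+)\Phi(y^+)\|\le\gamma\|r\|+\mu\|e\|+\tfrac12\gamma\sigma^+\le\tfrac32\gamma\sigma^++2\mu\|e\|.$$
If $\Phi$ does not stall at $y^+$, the left-hand side exceeds $2\gamma\sigma^+$. Then $\sigma^+\le4\mu^4\|e\|$, which implies (12). □

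Suppose that Step 2 is entered. Let $y^0=x^j,y^1,\dots$ be its iterates and put $\sigma_i:=\|\Phi(y^i)\|$. By induction with Lemma 5, the residuals decrease by at least the factor $\mu$ in each step that does not end in a stall, and

$$\sigma_i\le2\mu^3t\,\mu^{-2^i}\quad\text{if }\Phi\text{ does not stall at }y^i. \tag{13}$$

The step lengths sum to at most $\mu^4\sigma_0$. Hence all iterates, including a final stalled one, satisfy

$$\|y^i-x^j\|\le2\mu^6t\le\rho/4,\qquad\sigma_i\le4\mu^2t. \tag{14}$$

In particular, Lemma 5 is applicable at every step of the induction.

The following lemma shows that one constrained step disposes of the stratum $S_j$.

**Lemma 6** *Let (9) hold for $j$, and let round $j$ reach Step 3. Then (7) holds, and (9) holds for $j+1$ with any constrained step $x^{j+1}$.*

*Proof* By (9), (11) and (14),
$$\operatorname{dist}[s,X^*]\le\tau,\qquad0<\tau\le4\mu^3t,\qquad\mathscr B(s,\mu\tau)\subseteq\mathscr B(x^j,\rho/2).$$
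Furthermore, $L\tau\le4\mu^4L\|H(x^0)\|\le\mu^{-22}$. This proves (7). Write $x^+:=x^{j+1}$. We claim that

$$\|\Phi(x^+)\|\ge\frac{\tau}{2\mu}. \tag{15}$$

If Step 2 was skipped, then $\tau=t$, and (6) and (10) give $\|\Phi(x^+)\|\ge2\mu^2t-\mu^2t$. So (15) holds.

Otherwise $\Phi$ stalls at $s$. With $\sigma:=\|\Phi(s)\|=\tau/\mu$ we have $\|x^+-s\|\le\mu^2\sigma$. Taylor's formula, (5), (10) and (14) yield
$$\Phi(s)^\top\Phi(x^+)\ge\sigma^2-2\gamma\sigma\cdot\mu^2\sigma-\sigma\frac{\mu}{2\rho}(\mu^2\sigma)^2\ge\sigma^2\big(1-2\mu^{-1}-2\mu^{-9}\big)\ge\frac{\sigma^2}2.$$
The Cauchy–Schwarz inequality now gives (15).

On the other hand, (6) implies $\|H(x^+)\|\le\mu^{-19}\tau$. Together with (15) this gives $\|F(x^+)\|\ge\tau/(4\mu)$. By (F1) and (F3), every point of $S_j\cap\mathscr B(x^j,\rho)$ has distance at least $\tau/(4\mu^2)\ge\mu^{-3}\tau$ from $x^+$. Every other point of $S_{<j+1}$ has distance at least $\rho$ from $x^j$, and so at least $\rho/2\ge\mu^{-3}\tau$ from $x^+$. Since $\rho_{j+1}=\mu^{-4}\tau$,
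$$\operatorname{dist}[x^+,S_{<j+1}]\ge\mu^{-3}\tau\ge\omega\rho_{j+1}.$$
Finally, $t_{j+1}\le4\mu^{-17}t\le t/2$, so $\mathscr B(x^+,\rho_{j+1})\subseteq\mathscr B(x^j,\rho)$. The remaining parts of (9) follow from (6). □

For $\varepsilon\in(0,1)$ put $\ell(\varepsilon):=\lceil\log_2(6+\log_2(1/\varepsilon))\rceil$.

**Theorem 1** *Let Assumptions 1–3, (3) and (8) hold. Then the method is well defined, Lemma 4 applies at every constrained step, and all iterates lie in $\mathscr B(x^0,\mu^{17}\|H(x^0)\|)$. Moreover:*

(a) *The method stops at some $\hat x\in X^*$, or it eventually takes only Gauss–Newton steps and converges Q-quadratically to some $\hat x\in X^*$.*

(b) *The total number of constrained steps is at most $\min\{j\mid\hat x\in S_j\}\le p$.*

(c) *For every $\varepsilon\in(0,1)$, after at most $(p+1)\ell(\varepsilon)$ Gauss–Newton steps it reaches, in some round $j$, a point $y$ with*
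$$\operatorname{dist}[y,X^*]\le\mu\|\Phi_j(y)\|\le\varepsilon\|H(x^0)\|.$$

*Proof* By Lemmas 4 and 6, every round that is started satisfies (9). This gives the first assertions. As (9) forces $j\le p$, there is a last round $j^*$. In this round Step 2 either stops at a zero $\hat x$ of $\Phi$ or never ends. By (11), zeros of $\Phi$ belong to $X^*$.

If Step 2 never ends, then (12) holds in each of its steps. Hence $y^i$ converges to a zero $\hat x$ of $\Phi$, and
$$\|y^i-\hat x\|\le\tfrac12\mu^4\sum_{k\ge i}\sigma_k\le\mu^4\sigma_i.$$
By (10), also $\sigma_i\le\mu\|y^i-\hat x\|$. With (12) we obtain
$$\|y^{i+1}-\hat x\|\le\frac{\mu^3}{2t_{j^*}}\|y^i-\hat x\|^2,$$
which proves (a).

Exactly $j^*$ constrained steps are taken. By (9) and (14), $\hat x\notin S_{<j^*}$. This proves (b).

Suppose that some round has more than $\ell:=\ell(\varepsilon)$ Gauss–Newton steps, and consider the first such round. Then $\Phi$ does not stall at $y^\ell$, and (13) gives
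$$\mu\sigma_\ell\le\mu^{6-2^\ell}\|H(x^0)\|\le\varepsilon\|H(x^0)\|.$$
If there is no such round, the method stops at a zero of $\Phi$ within $(p+1)\ell$ Gauss–Newton steps. In view of (11), this proves (c). □

The quadratic factor in (a) depends on the run. The region (8) and the bounds $p$ and $(p+1)\ell(\varepsilon)$ do not depend on how $X^*$ is situated relative to the strata. If $\kappa$ is unknown, one may take $\mu:=\|H(x^0)\|^{-1/28}$. Then (3) and (8) hold for all $x^0\in\Omega\setminus X^*$ close enough to $x^*$.

Combining Theorem 1 with Lemmas 1 and 4 gives the result announced in the introduction.

**Corollary 1** *For every nonempty closed definable set $\Omega$ there is an integer $p$ with the following property. Let $H$ satisfy Assumptions 1 and 2, and let $\mu$ and $x^0$ satisfy (3) and (8). Then the method converges finitely or Q-quadratically to a solution and needs at most $p$ subproblems (2), solved to the fixed relative accuracy of Lemma 4(a). For convex $\Omega$, these can be replaced by at most $p(2+80\kappa^2\ln\mu)$ projections in total.*

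The map $H$ need not be definable. Since $\Omega$ need not be convex, generalized equations are covered under an upper Lipschitz condition of the kind used in [13].

**Corollary 2** *Let $f:\mathbb R^k\to\mathbb R^m$ have a locally Lipschitz continuous derivative, and let $T:\mathbb R^k\rightrightarrows\mathbb R^m$ have a closed definable graph. Let $u^*$ belong to the solution set $U^*$ of $0\in f(u)+T(u)$. Put*
$$H(u,v):=f(u)+v,\qquad\Omega:=\operatorname{gph}T,\qquad x^*:=(u^*,-f(u^*)).$$

(a) *Suppose there is $c>0$ such that $\operatorname{dist}[u,U^*]\le c\|q\|$ whenever $q\in f(u)+T(u)$ and $(u,q)$ is near $(u^*,0)$. Then Assumptions 1–3 hold, so Corollary 1 applies.*

(b) *In particular, let $f=\nabla\phi$ and $T=\partial g$, where $\phi$ is convex with Lipschitz continuous gradient and $g$ is closed, proper, convex and definable. Suppose that $\phi+g$ exceeds its minimum by at least a positive multiple of $\operatorname{dist}[\cdot,U^*]^2$ near $u^*$. Then (a) applies, and the constrained steps can be carried out with $O(p\kappa^2\ln\mu)$ proximal gradient steps in total.*

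*Proof* (a) Only Assumption 2 needs a proof. Let $(u,v)\in\Omega$ be near $x^*$, put $q:=H(u,v)$, and let $\hat u\in U^*$ be nearest to $u$. Then $(\hat u,-f(\hat u))\in X^*$, $\|u-\hat u\|\le c\|q\|$ and $\|v+f(\hat u)\|\le(1+Mc)\|q\|$.

(b) For $q\in\partial(\phi+g)(u)$, convexity gives $(\phi+g)(u)-\min(\phi+g)\le\|q\|\operatorname{dist}[u,U^*]$. Thus quadratic growth implies the condition in (a). Choose $M$ as a global bound on $\|\nabla H\|$. Let $s=(u_0,v_0)$ and $\tau$ satisfy (7), and define
$$u_{i+1}:=\operatorname{prox}_{g/M}\big(u_i-f(u_i)/M\big),\qquad v_{i+1}:=M(u_i-u_{i+1})-f(u_i).$$
Then $z_i:=(u_i,v_i)\in\Omega$ for $i\ge1$. Both $I-f/M$ and the proximal map are firmly nonexpansive, so their composition is $2/3$-averaged [2]. Hence, for all $\hat u\in U^*$,
$$\|H(z_{i+1})\|\le M\|u_{i+1}-u_i\|,\qquad\|u_{i+1}-\hat u\|^2\le\|u_i-\hat u\|^2-\tfrac12\|u_{i+1}-u_i\|^2.$$
For a solution $(\hat u,\hat v)$ nearest to $s$, these estimates give $\|u_i-\hat u\|\le\tau$ and $\|v_i-\hat v\|\le3M\tau$. Thus $\|z_i-s\|\le\mu\tau$.

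Let $D_i:=\operatorname{dist}[u_i,U^*]$. Assumption 2 yields
$$D_{i+1}\le\operatorname{dist}[z_{i+1},X^*]\le\kappa\|u_{i+1}-u_i\|\le\sqrt2\,\kappa D_i.$$
It follows that $(1+\frac1{2\kappa^2})D_{i+1}^2\le D_i^2$. So $z_i$ satisfies (6) after $O(\kappa^2\ln\mu)$ steps. □

Part (b) requires neither an isolated minimizer nor the relative interior condition of identification theory [16].

## 5 Arithmetic cost for semidefinite constraints

An *operation* is an addition, subtraction, multiplication, division, square root or comparison of real numbers, at unit cost.

**Theorem 2** *Let $\Omega=\mathbb R^k\times\mathbb S^N_+$, so that $n=k+N(N+1)/2$, and let $\omega=32N^3$. Let Assumptions 1 and 2, (3) and (8) hold. Then the number of constrained steps is at most the rank of the matrix part of $\hat x$. A point within distance $\varepsilon\|H(x^0)\|$ of $X^*$ is found with at most $(N+1)(\ell(\varepsilon)+1)$ evaluations of $(H,\nabla H)$ and*
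$$\operatorname{poly}(n,m)\,\big(\ln\mu+\ell(\varepsilon)\big)$$
*further operations.*

*Proof* By Theorem 1 and Lemmas 2 and 3, it remains to compute a constrained step with $\operatorname{poly}(n,m)\ln\mu$ operations. We use Lemma 4(a) with $\pi=0$. The minimizer of $\psi$ on $\Omega$ lies in $Q:=\Omega\cap\mathscr B(s,2\tau)$, and $0\le\psi\le5\mu^2\tau^2$ on $Q$. If $\hat s$ is a solution nearest to $s$, then $Q$ contains the ball of radius $r:=\tau/(2\sqrt N)$ around $\hat s+(0,rI)$.

Consider a convex body that lies in a given ball of radius $R$ and contains a ball of radius $r$. The ellipsoid method minimizes a convex function of variation at most $V$ over this body to accuracy $\eta$ in $O(n^2\ln(2+RV/(r\eta)))$ iterations [6, Sect. 5.2]. Here $R=2\tau$, $V=5\mu^2\tau^2$ and $\eta=\mu^{-44}\tau^2/8$. Thus $\tau$ cancels, and $O(n^2\ln\mu)$ iterations suffice. Each costs $\operatorname{poly}(n,m)$ operations, because symmetric Gaussian elimination provides separation from $\mathbb S^N_+$. □

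For affine $H$ with a global error bound, (8) does not restrict the starting point. Let $C(u)=C_0+\sum_{i=1}^ku_iC_i$ with $C_i\in\mathbb S^N$, and let $U:=\{u\mid C(u)\succeq0\}$. We say that $C$ has *constant* $K\ge2$ if $U\ne\emptyset$ and, for all $u,u'\in\mathbb R^k$,

$$\|C(u)-C(u')\|\le K\|u-u'\|,\qquad\operatorname{dist}[u,U]\le K\operatorname{dist}[C(u),\mathbb S^N_+]. \tag{16}$$

This does not require a strictly feasible point, and arbitrarily small changes of the data may make $U$ empty.

**Corollary 3**

(a) *Given $C$ and a number $K$ such that $C$ has constant $K$, a point within distance $\varepsilon\|C_0\|$ of $U$ is found with $\operatorname{poly}(k,N)(\ln K+\ell(\varepsilon))$ operations.*

(b) *Let $K$ and the entries of the $C_i$ be integers. Suppose it is known that either $U=\emptyset$ or $C$ has constant $K$. Then one can decide which case holds with a number of operations polynomial in the binary length of the input.*

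*Proof* We may assume $C_0\ne0$, since otherwise $0\in U$.

(a) Put $H(u,Y):=C(u)-Y$ on $\Omega=\mathbb R^k\times\mathbb S^N_+$. For $(u,Y)\in\Omega$ and a point $\hat u\in U$ nearest to $u$, (16) gives
$$\|u-\hat u\|\le K\|H(u,Y)\|,\qquad\|Y-C(\hat u)\|\le(1+K^2)\|H(u,Y)\|.$$
Assumptions 1 and 2 therefore hold with $\delta=\infty$, $L=0$, $M=2K$ and $w=1/(3K^2)$. Apply Theorem 2 with $x^0=0$ and an integer $\mu$ that is polynomial in $k,N,K$.

(b) Let $R\ge\mu^{17}\|C_0\|$ be an integer of polynomial length. The set
$$\{\theta\in\mathbb R\mid\text{there is }u\text{ with }\|u\|^2\le R^2\text{ and }C(u)+\theta I\succeq0\}$$
is an interval $[\theta^*,\infty)$. If $U=\emptyset$, then $\theta^*>0$ by compactness.

Semidefiniteness is expressed by the signs of the coefficients of the characteristic polynomial. These coefficients are polynomials in $(u,\theta)$ of degree at most $N$ with integer coefficients of polynomial length. Quantifier elimination [1, Theorem 14.16] describes the interval by univariate integer polynomials whose coefficients have length at most $(N+1)^{O(k)}$ times a polynomial in the input length. The endpoint $\theta^*$ is a root of a nonzero polynomial among them. By Cauchy's root bound, there is a number $\nu$, given by a fixed polynomial in the input length, such that $\theta^*>0$ implies $\theta^*>\theta_0:=2^{-2^\nu}$.

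Compute $\theta_0$ by repeated squaring. Run the algorithm of (a) with $\varepsilon:=\theta_0/(KR)$ for the polynomial number of operations stated there. Accept if it returns $u$ with $\|u\|\le R$ and $C(u)+\theta_0I\succeq0$. Reject in all other cases, including a breakdown. If $U=\emptyset$, no such $u$ exists. If $C$ has constant $K$, the output passes both tests by Theorem 1 and (16). □

General exact algorithms for semidefinite feasibility [14,24] need no error bound, but their bounds are polynomial only if $k$ or $N$ is fixed. The usual estimates for ellipsoid and interior point methods grow like $\log(1/\varepsilon)$, which is exponential at the accuracy used in (b). Corollary 3 makes no statement about bit complexity.

## 6 Sharpness of the dependence on the accuracy

We show that the term $\ell(\varepsilon)$ in Corollary 3(a) cannot be replaced by one of smaller order. This holds for every algorithm that uses the operations of Sect. 5 and finitely many rational constants. Let
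$$B:=\begin{pmatrix}0&1&0\\1&0&1\\0&1&1\end{pmatrix},\qquad C(u):=\operatorname{diag}\big(uI-B,\ (B-I)(B-uI)\big).$$
The characteristic polynomial $\lambda^3-\lambda^2-2\lambda+1$ of $B$ is irreducible over $\mathbb Q$. Its largest root is $\xi=2\cos(\pi/7)>1.8$, and the other two roots are smaller than $1$. Hence $C(\xi)\succeq0$. Since $u-\xi$ and $(\xi-1)(\xi-u)$ are eigenvalues of $C(u)$, we have
$$U=\{\xi\},\qquad\operatorname{dist}[C(u),\mathbb S^6_+]\ge0.8\,|u-\xi|.$$
Thus (16) holds with an absolute constant.

Any number $\zeta$ computed from these data within $q$ operations lies in a field whose degree over $\mathbb Q$ is a power of two not exceeding $2^q$. In particular, $\zeta\ne\xi$. We use the following facts about the absolute logarithmic height $h$ [7, Sect. 1.5]. The sum, difference, product and quotient of $a$ and $b$ have height at most $h(a)+h(b)+\ln2$, and $h(\sqrt a)=h(a)/2$. Moreover, a nonzero algebraic number $a$ of degree at most $D$ satisfies $|a|\ge e^{-Dh(a)}$.

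The first two facts give $h(\zeta-\xi)=O(2^q)$. The degree of $\zeta-\xi$ is at most $3\cdot2^q$. Hence $|\zeta-\xi|\ge\exp(-c\,4^q)$ for a constant $c>0$ that does not depend on $q$. Accuracy $\varepsilon$ therefore requires
$$q\ge\tfrac12\log_2\ln(1/\varepsilon)-O(1).$$

## 7 Final remarks

The level of inexactness found in [3] is sharp for a method that obtains its convergence order from the subproblems (2). Theorem 1 shows that, on a definable set, handling the constraints and obtaining the order can be separated. The constraints require a bounded number of solves of fixed relative accuracy. High accuracy comes from unconstrained linear least-squares problems. The proof uses nothing about the constrained steps except (6), so any procedure that delivers (6) can be accelerated in this way.

The results have several limits. The powers of $\mu$ are large, exact arithmetic is assumed, and no claim about practical performance is made. The Gauss–Newton iterates may leave $\Omega$. For nonconvex $\Omega$, the remaining subproblems (2) may be hard. For a general definable set, $p$ and $\omega$ may be very large, and Lemma 1 proves the existence of local equations without giving an efficient construction. It would be useful to have explicit local equations with polynomial constants for further sets, for example for hyperbolicity cones.
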